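# The Price of Fisher Optimality in Population Coding

Claude

*Autonomous unpublished manuscript*

Keywords: Population Coding, Fisher Information, Pedestal Error, Heterogeneous Tuning, Ideal Observer

## Abstract

Sensory populations are often assumed to optimize Fisher information. Berens et al. found that this has a cost: for identical, evenly spaced tuning curves of Fisher-optimal width, the coarse discrimination error stays at a pedestal however large the population is. Their argument takes the optimal width from numerical calculations. Here we prove that the pedestal persists when every neuron is optimized separately, and we determine how much Fisher information must be given up to remove it. We consider $N$ independent neurons with cosine-power tuning to a circular stimulus, bounded rates, positive baseline, and Poisson or Poisson-like Gaussian noise. Fix the decoding time, let $N$ be large, and admit all codes whose mean inverse Fisher information is within a factor $1+\varepsilon$ of the minimum, where $0\le\varepsilon\le1$. The smallest attainable pedestal is then $\exp(-\Theta(1+\varepsilon N))$. The smallest integrated discrimination error has order $(1+\varepsilon N)^{-1}$, and the smallest mean squared error has order $(1+\varepsilon N)^{-2}$. These errors can therefore vanish if and only if $\varepsilon N\to\infty$. In particular, a code can be asymptotically Fisher-optimal and still outperform every homogeneous code.

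## Introduction

A population code has to resolve nearby stimuli and also keep distant ones apart. Fisher information measures only the first ability. It is nevertheless the usual criterion for comparing tuning curves (1, 2), although its optima can be far from those of an ideal observer when spikes are scarce (3, 4).

Berens et al. (5) traced this discrepancy to coarse discrimination. They considered a homogeneous population, in which $N$ copies of one tuning curve are spaced evenly around the circle, and observed numerically that the Fisher-optimal width is proportional to $1/N$. From this scaling they derived the bound

$$P\ \ge\ 1-\Psi\big(a\lambda_2\sqrt{T/\lambda_1}\big)\tag{1}$$

on the *pedestal error* $P$, the error in discriminating two distant stimuli. Here $T$ is the decoding time, $\lambda_1$ and $\lambda_2$ are baseline and gain, $\Psi$ is the normal distribution function, and $a$ does not depend on $N$.

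Kim, Fiete and Schwab (6) later optimized the mean squared error itself, again for homogeneous populations. By a heuristic calculation and simulations they found an optimal width of order $(\log N)/N$ and an error of order $(\log N)/N^2$. Lenninger et al. (7) studied the decoding time needed to suppress large errors with single-peaked and periodic tuning. Ganguli and Simoncelli (8) optimized Fisher criteria over heterogeneous populations, but tied each width to the local density of neurons.

This work leaves two questions open. The pedestal might be an artifact of homogeneity, since a freely optimized population could mix narrow and broad tuning. If it is not, one would like to know how close to the Fisher optimum a code can come without incurring it.

We answer both questions for independent neurons with the tuning family of (5). First, we show that the pedestal is present in every Fisher-optimal code, with no assumption on the scaling of the widths or the placement of the curves. Second, we find the whole trade-off between Fisher optimality and ideal observer performance, with matching upper and lower bounds. The pedestal is one endpoint of this trade-off. Toward the other end, the error falls below the order $(\log N)/N^2$ found in (6).

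## Results

### Measuring the distance from Fisher optimality

A *code* is a finite list of neurons. Each has its own preferred stimulus (its *centre*), width, baseline and gain. Responses are independent given the stimulus, and are either Poisson or Gaussian with variance equal to the mean (Materials and Methods). We put $\tau=T$ in the Poisson case and $\tau=1+T$ in the Gaussian case.

Let $J(\theta)$ be the Fisher information, and let $\langle\cdot\rangle$ denote the uniform average over the circle. Fix $p\ge0$ and a weight $\omega(\theta)$ that has mean one and lies between two positive constants. We score a code by

$$F=\langle\omega J^{-p}\rangle^{1/p}\quad(p>0),\qquad F=\exp\langle-\omega\log J\rangle\quad(p=0).\tag{2}$$

For $p=1$ and $\omega=1$ this is the mean asymptotic squared error used in (5). The case $p=0$ corresponds to the Fisher approximation of mutual information (9), and other values of $p$ to other moments of the reconstruction error (10).

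Let $F_N^*$ be the infimum of $F$ over all codes with $N$ neurons. Such a code is *$\varepsilon$-optimal* if $F\le(1+\varepsilon)F_N^*$, and *Fisher-optimal* if this holds with $\varepsilon=0$.

We compare $F$ with three errors of the ideal observer: the minimum discrimination error (MDE), its integral over stimulus differences (IMDE), and the minimum mean squared error (MMSE). We write $\overline{\mathrm{MDE}}(\Delta)=\langle\mathrm{MDE}(\theta,\theta+\Delta)\rangle$ for the neurometric function.

Throughout, $0\le\varepsilon\le1$ and $N\ge N_0$. Unless stated otherwise, $N_0$ and the positive constants $c,C$ depend only on $p$, $\omega$ and the permitted baselines and gains. The values of $c$ and $C$ may change between occurrences.

### Tuning widths of nearly optimal codes

**Theorem 1.** *Fisher-optimal codes exist. In every $\varepsilon$-optimal code, all but at most $C\varepsilon N$ neurons have width between $c/N$ and $C/N$.*

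A Fisher-optimal code thus contains no broadly tuned neuron at all. The linear dependence on $\varepsilon$ is essential for what follows. Knowing only that the broad neurons form a vanishing fraction would give no pedestal, because a number of them that grows arbitrarily slowly can remove it.

### The pedestal error and the cost of removing it

**Theorem 2.** *The following statements hold for every $T>0$.*

*(i) Every Fisher-optimal code satisfies $\mathrm{MDE}(\theta,\theta')\ge\frac14e^{-C\tau}$ for all pairs of stimuli, and $\mathrm{MDE}(\theta,\theta')\le\frac12e^{-c\tau}$ whenever $|\theta-\theta'|\ge C/N$.*

*(ii) Every $\varepsilon$-optimal code satisfies*

$$\overline{\mathrm{MDE}}(\Delta)\ \ge\ \tfrac14\exp\big(-C\tau(1+\varepsilon N\Delta)\big),\qquad0\le\Delta\le\pi.\tag{3}$$

*(iii) For every $\Delta\in[C/N,\pi]$ there is an $\varepsilon$-optimal code with*

$$\mathrm{MDE}(\theta,\theta')\ \le\ \tfrac12\exp\big(-c\tau(1+\varepsilon N\Delta)\big)\quad\text{whenever }|\theta-\theta'|\ge\Delta.\tag{4}$$

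Part (i) establishes the pedestal without homogeneity, and shows that its exponential dependence on $T$ is of the right order. Parts (ii) and (iii) determine how fast it can fall as the Fisher criterion is relaxed.

### Optimal discrimination and reconstruction

**Theorem 3.** *Let $T\le T_0$, and let the constants depend also on $T_0$. Every $\varepsilon$-optimal code satisfies*

$$\mathrm{IMDE}\ge\frac{c}{1+\tau\varepsilon N},\qquad\mathrm{MMSE}\ge\frac{c}{(1+\tau\varepsilon N)^2}.\tag{5}$$

*The code in Theorem 2(iii) can be chosen to satisfy both reverse inequalities, with $C$ in place of $c$.*

At fixed $T$, there is therefore a sequence of $\varepsilon_N$-optimal codes with vanishing IMDE if and only if $N\varepsilon_N\to\infty$. The same holds for the MMSE. The codes that attain the bounds keep most of a Fisher-optimal population and spread on the order of $\varepsilon N$ neurons over a geometric sequence of widths.

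### Homogeneous populations and noise correlations

The best homogeneous code need not be optimal among all codes, so the setting of (5) needs its own statement. Here we can also admit correlated noise.

**Theorem 4.** *Consider $N$ evenly spaced neurons with a common baseline, gain and width $w$. Let the noise be independent Poisson, or Poisson-like Gaussian with a correlation matrix that depends on neither $\theta$ nor $w$ and has all eigenvalues at least $\gamma>0$. Let the constants depend also on $\gamma$.*

*(i) If $F$ is within a factor $Q\ge1$ of its infimum over $w$, then $w\le CQ/N$, and $\mathrm{MDE}(\theta,\theta')\ge\frac14e^{-C\tau Q}$ for all pairs of stimuli.*

*(ii) With constants depending also on $T$, every width gives $\mathrm{IMDE}\ge c\sqrt{\log N}/N$ and $\mathrm{MMSE}\ge c(\log N)/N^2$.*

Part (i) with $Q=1$ gives the pedestal of (5) without numerical input. It covers the uniform and limited-range correlations of that paper, provided the peak correlation stays bounded away from one.

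At fixed $T$, a homogeneous code must thus lose an unbounded factor in $F$ to escape the pedestal, while a heterogeneous code need only lose a factor $1+o(1)$. For example, $\varepsilon=(\log N)^{-1/4}$ gives asymptotically Fisher-optimal codes with $\mathrm{MMSE}=O(\sqrt{\log N}/N^2)$. By part (ii), they beat every homogeneous code by an unbounded factor in both tasks.

## Discussion

In this model the pedestal is forced by Fisher optimization itself, but only within a relative distance of order $1/N$ from the optimum. At fixed decoding time, codes whose Fisher scores agree to leading order can have errors that stay bounded away from zero, or errors smaller than those of any homogeneous code. Even an asymptotically exact value of $F$ therefore says little about how well a population can be decoded.

Several of our tools have earlier sources. The proof of Theorem 1 weighs the gain from adding a neuron against the cost of removing one. This strategy is familiar from the theory of optimal quantizers (11, 12). The additional difficulty here is that a neuron carries no Fisher information at its own peak, so removing one broad neuron could expose deep minima of $J$ in many places. Resolving ambiguity with successively coarser scales is an established idea in the study of grid codes (13). The Bhattacharyya bounds are classical (14), and related distances were applied to population codes in (15). Our passage from discrimination to reconstruction is a two-point argument in the style of Ziv and Zakai (16).

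We determine orders of magnitude, and have not optimized the constants or $N_0$. All results concern a one-dimensional stimulus. Theorems 1–3 assume independent noise, and Theorem 4 does not cover stimulus-dependent correlation coefficients.

## Materials and Methods

### Population model

Stimuli lie on a circle of length $2\pi$, and $|\theta-\theta'|$ is the distance along it. Neuron $i$ has the tuning curve

$$f_i(\theta)=\lambda_{1,i}+\lambda_{2,i}\,g_{w_i}(\theta-\phi_i),\qquad g_w(x)=\Big(\frac{1+\cos x}{2}\Big)^{1/w^2}.\tag{6}$$

The centre $\phi_i$ and the width $w_i\in(0,1]$ are arbitrary. The pair $(\lambda_{1,i},\lambda_{2,i})$ lies in a fixed nonempty compact subset of $(0,\infty)^2$, which may be a single point. A code may contain identical neurons.

The response is Poisson with mean $Tf_i(\theta)$, or Gaussian with mean and variance $Tf_i(\theta)$. Its Fisher information $J_i$ is $Tf_i'^2/f_i$ in the first case and $(T/f_i+1/(2f_i^2))f_i'^2$ in the second. Put $G_w=(g_w')^2$. For a constant $\kappa\ge1$ independent of $T$,

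$$\kappa^{-1}\tau\,G_{w_i}(\theta-\phi_i)\le J_i(\theta)\le\kappa\tau\,G_{w_i}(\theta-\phi_i).\tag{7}$$

For independent neurons, $J=\sum_iJ_i$.

### Discrimination error

Let $P_\theta$ be the density of the population response. As in (5),

$$\mathrm{MDE}(\theta,\theta')=\tfrac12\int\min(P_\theta,P_{\theta'}),\qquad\mathrm{IMDE}=\int_0^\pi\overline{\mathrm{MDE}}(\Delta)\,d\Delta.$$

Let $D_B=-\log\int\sqrt{P_\theta P_{\theta'}}$. The Cauchy–Schwarz inequality and $\min(x,y)\le\sqrt{xy}$ give $\frac14e^{-2D_B}\le\mathrm{MDE}\le\frac12e^{-D_B}$. The distance $D_B$ is additive over independent neurons. A neuron with rates $f$ and $\tilde f$ at the two stimuli contributes

$$\frac T2\Big(\sqrt f-\sqrt{\tilde f}\Big)^2\qquad\text{or}\qquad\frac{T(f-\tilde f)^2}{4(f+\tilde f)}+\frac12\log\frac{f+\tilde f}{2\sqrt{f\tilde f}}$$

in the Poisson and Gaussian cases. Both expressions lie between $c\tau(f-\tilde f)^2$ and $C\tau(f-\tilde f)^2$. Hence

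$$\tfrac14e^{-C\tau H}\le\mathrm{MDE}(\theta,\theta')\le\tfrac12e^{-c\tau H},\qquad H=\sum_i\big(g_{w_i}(\theta-\phi_i)-g_{w_i}(\theta'-\phi_i)\big)^2.\tag{8}$$

We use eq. (8) in place of the comparison with additive noise that underlies eq. (1). In the Gaussian model the variance is itself informative, even as $T\to0$, so that comparison does not hold for all $T$.

### Reconstruction error

The MMSE is the least mean of $|\hat\theta-\theta|^2$ over all estimators, with $\theta$ uniform. For $0\le\Delta\le\pi$, every estimate satisfies $|\hat\theta-\theta|^2+|\hat\theta-\theta-\Delta|^2\ge\Delta^2/2$. Integrating against $\min(P_\theta,P_{\theta+\Delta})$ and averaging over $\theta$ gives $2\,\mathrm{MMSE}\ge\Delta^2\,\overline{\mathrm{MDE}}(\Delta)$. Therefore

$$\mathrm{IMDE}\le\int_0^\infty\min\Big(\frac12,\frac{2\,\mathrm{MMSE}}{\Delta^2}\Big)d\Delta=2\sqrt{\mathrm{MMSE}}.\tag{9}$$

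# Supporting Information

## SI Text

After some preliminary estimates, we (i) bound the value of a single neuron from both sides, (ii) deduce Theorem 1, (iii) bound the errors of optimal and nearly optimal codes, (iv) construct codes that attain these bounds, and (v) treat homogeneous populations.

### Preliminary remarks

**Tuning curves.** Write $g_w=e^{-u/w^2}$ with $u(x)=-2\log\cos(x/2)$. We have $u\ge x^2/4$ for $|x|<\pi$, and $u\le x^2/2$ for $|x|\le\pi/2$. Moreover,

$$G_w(x)=w^{-4}\tan^2(x/2)\,e^{-2u/w^2}=w^{-4}\sin^2(x/2)\,e^{-(2/w^2-1)u}.$$

Since $w\le1$ and $te^{-t}\le e^{-t/2}$, it follows that

$$g_w(x)\le e^{-x^2/(4w^2)},\qquad G_w(x)\le w^{-2}e^{-x^2/(8w^2)}\le3/x^2\qquad(|x|\le\pi),\tag{S1}$$

$$g_w(x)\ge e^{-x^2/(2w^2)},\qquad G_w(x)\ge\frac{x^2}{4w^4}e^{-x^2/w^2}\qquad(|x|\le\pi/2).\tag{S2}$$

With $t=\tan(x/2)$ we have $(\log G_w)'=1/t-(2/w^2-1)t$. Thus $G_w$ decreases on $[2w,\pi]$.

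**Normalization.** Cut the circle into $2^j$ equal half-open arcs of length $\ell_j=2\pi2^{-j}$. We call these *dyadic arcs*. Let $n$ be the power of two with $N\le n<2N$, and put $h=2\pi/n$. The dyadic arcs of length $h$ are called *bins*. We keep $n$ and $h$ fixed when neurons are added or removed.

The *contribution* of neuron $i$ is $y_i=h^2J_i/\tau$, and $Y=\sum_iy_i$. Let $\psi(y)=y^{-p}$ if $p>0$, and $\psi(y)=-\log y$ if $p=0$. This function is convex and decreasing, with $\psi(0)=\infty$. For a code $\mathcal C$ of any size, set

$$E(\mathcal C)=h^{-1}\int\omega\,\psi(Y)\,d\theta.$$

Then $F=(h^2/\tau)(E/n)^{1/p}$ for $p>0$, and $F=(h^2/\tau)e^{E/n}$ for $p=0$. Let $E^*$ be the infimum of $E$ over codes with $N$ neurons. Adding a neuron never increases $E$.

**Removing neurons.** By (S1), a neuron of width $w$ has $h^{-1}\int y\le Ch/w$. The same estimate and $\log(1+y)\le\min(y,4y^{1/4})$ give

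$$h^{-1}\!\int y^{1/4}\le C(w/h)^{1/2},\qquad h^{-1}\!\int\log(1+y)\le C\min(w/h,\,h/w)^{1/2}.\tag{S3}$$

In particular, $E$ is well defined and $E^*>-\infty$.

Suppose we remove neurons with total contribution $Z$ and add others, changing $Y$ to $\tilde Y$. Then $Y\le\tilde Y+Z$. For any $b>0$, the function $-y\psi'(y)$ is bounded on $[b,\infty)$. Integrating from $\tilde Y$ to $\tilde Y+Z$ gives

$$\psi(\tilde Y)\le\psi(Y)+C_b\log(1+Z)\qquad\text{wherever }\tilde Y\ge b.\tag{S4}$$

We will also use $\log(1+\sum y_i)\le\sum\log(1+y_i)$.

**Patches.** To *patch* an arc of length $\ell\le1/2$ is to add a neuron of width $\ell$ centred at distance $\ell$ from the arc. By (S2), it contributes at least $\alpha h^2/\ell^2$ throughout the arc, where $\alpha=e^{-4}/\kappa$.

**Guards.** The *guards* of an arc $I$ of length $\ell\le1/2$ are two neurons of width $2\ell$ centred at its endpoints. For $m\ge1$, let $s=s(m)$ be the least integer $s\ge4$ with $16\kappa^2me^{-3s^2/8}\le1$. Thus $s=O(\sqrt{\log m})$ as $m\to\infty$. Let $W$ be the set of points within $s\ell$ of $I$. We claim:

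> Outside $W$, the guards contribute at least as much as any $m$ neurons with centres in $I$ and widths at most $\ell$.

Consider a point at distance $z>s\ell$ from $I$. One guard is at distance $z$ from it. A neuron of width $w\le\ell$ centred in $I$ is at some distance $x\ge z\ge2w$. With $v=2\ell/w\ge2$,

$$\frac{G_w(x)}{G_{2\ell}(z)}\le\frac{G_w(z)}{G_{2\ell}(z)}\le v^4e^{-3z^2/(8w^2)}\le v^4e^{-3s^2v^2/32}\le16e^{-3s^2/8}.$$

The last step holds because the preceding expression decreases in $v\ge2$ when $s\ge4$. The claim now follows from eq. (7).

**Merging.** Fix $L\ge1$. Three neurons with widths at most $Lh$ and centres in an arc of length $Lh$ can be replaced by the two guards of that arc. We call this *merging*. For large $N$, it raises $E$ by at most a constant $A_L$, whatever the rest of the code is.

To see this, take $s=s(3)$. Outside $W$ we have $\tilde Y\ge Y$. At each point of $W$, one guard is at a distance between $Lh/2$ and $(s+1)Lh$, so (S2) gives $\tilde Y\ge c/L^2$. Now apply (S4) and (S3).

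### The value of a single neuron

**Lemma 1.** *There is a constant $\mu>0$ such that every code with $N-k$ neurons, $0\le k\le N$, has $E\ge E^*+\mu k$.*

*Proof.* The points within $h/8$ of a centre have total length at most $Nh/4\le\pi/2$. By (S1), the integral of $Y$ over the remaining points is at most $48\kappa Nh\le96\pi\kappa$. By Markov's inequality, $Y\le B:=192\kappa$ on at least half of the circle.

Consequently, at least $n/3$ bins have $Y\le B$ on at least a quarter of their length. By convexity of $\psi$, patching such a bin lowers its share of $E$ by at least

$$3\mu:=\tfrac14(\inf\omega)\big(\psi(B)-\psi(B+\alpha)\big).$$

Patch $\lceil k/3\rceil$ of these bins, and add arbitrary neurons until there are $N$. The resulting code has $E\ge E^*$, which proves the lemma. ∎

Patching $N$ equal arcs that cover the circle gives $Y\ge\alpha/4$, so $E^*\le CN$. For $p>0$, the bound $Y\le B$ on half of the circle also gives $E^*\ge cN$. Define the *excess* of a code with $N$ neurons as $X=E-E^*$. The relation between $F$ and $E$ shows, for every $p\ge0$, that

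$$X\le c\varepsilon N\ \Longrightarrow\ \text{the code is }\varepsilon\text{-optimal}\ \Longrightarrow\ X\le C\varepsilon N.\tag{S5}$$

Next we partition the neurons of a code into *classes* of three kinds:

- For each bin, the neurons centred in it with width at most $h$.
- For each dyadic arc of length $\ell\in(h,\pi/8]$, the neurons centred in it with width in $(\ell/2,\ell]$.
- All neurons of width greater than $\pi/8$.

**Lemma 2.** *There is a constant $m$ such that any $m$ neurons of one class can be replaced by at most $m/2$ neurons while raising $E$ by at most $\mu m/4$.*

*Proof.* Let $s=s(m)$. The constants in this proof do not depend on $m$.

For a class of the first kind, add the guards of the bin and patch the $2s+1$ bins of $W$. Then $\tilde Y\ge Y$ outside $W$, and $\tilde Y\ge\alpha$ on $W$. By (S3), the removed contribution satisfies $h^{-1}\int Z^{1/4}\le Cm$. Using (S4), the inequality $\log(1+Z)\le4\log(1+Z^{1/4})$ and Jensen's inequality on $W$, we see that $E$ rises by at most $C(2s+1)\log(1+Cm)$.

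For a class of the second kind, the removed neurons contribute at most $4\kappa mh^2/\ell^2$ at any point. Add the guards of the dyadic arc. Cover $W$ by arcs of length $\ell\sqrt{\alpha/(4\kappa m)}$ and patch each of them. This uses $O(s\sqrt m)$ neurons and gives $\tilde Y\ge Y$ everywhere.

For the last class, the removed neurons contribute at most $7\kappa mh^2$. Cover the circle by arcs of length $\sqrt{\alpha/(7\kappa m)}$ and patch each of them. This uses $O(\sqrt m)$ neurons and again gives $\tilde Y\ge Y$.

In each case, the number of new neurons and the bound on the increase of $E$ are both $o(m)$. Any sufficiently large $m$ works. ∎

Fix this $m$. Call a code *thin* if every class has fewer than $m$ neurons. In a thin code, for any $L\ge1$,

$$\#\{i:w_i>Lh\}\le m+2mn/L,\qquad\sum_{w_i>Lh}y_i(\theta)\le C/L^2\quad\text{for all }\theta.\tag{S6}$$

The first bound follows by counting the dyadic arcs longer than $Lh$. For the second, the Gaussian decay in (S1) shows that all classes belonging to one length $\ell>h$ contribute at most $Cmh^2/\ell^2$ together. Sum this over dyadic $\ell>Lh$. The last class adds at most $m\kappa/L^2$ to the sum in (S6).

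**Lemma 3.** *There is a constant $A$ such that every code with at most $N+k$ neurons, $k\ge0$, has $E\ge E^*-Ak$.*

*Proof.* We show that any code with more than $N$ neurons can be made smaller at bounded cost. If it is not thin, apply Lemma 2. If it is thin, let $L$ be the least power of two with $L\ge32m$. By (S6), for large $N$ more than $N/2$ neurons have width at most $Lh$. There are only $n/L\le N/16$ dyadic arcs of length $Lh$. One of them therefore contains the centres of three such neurons, and we merge these.

Either step costs at most $A=\max(\mu m/4,A_L)$. After at most $k$ steps the code has at most $N$ neurons, and then $E\ge E^*$ by Lemma 1. ∎

### Widths of nearly optimal codes

We now prove Theorem 1.

**Existence.** Take a minimizing sequence of codes along which all parameters converge. Form the limit code, omitting the neurons whose widths tend to zero. By (S1), $Y$ converges almost everywhere to its value for the limit code.

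For $p>0$ the integrands are nonnegative. For $p=0$ their negative parts are bounded in $L^2$, because $(\log^+Y)^2\le CY^{1/4}$ and (S3) applies. They are therefore uniformly integrable. In both cases Fatou's lemma gives $E\le E^*$ for the limit code. By Lemma 1, it has exactly $N$ neurons.

Now let $\mathcal C$ be any code with $N$ neurons and finite excess $X$. By (S5), it suffices to show that at most $CX$ of its widths lie outside $[h/L,Lh]$, for a suitable constant $L$.

**Step 1: few changes make the code thin.** Apply Lemma 2 repeatedly until a thin code $\mathcal D$ results. Let it have $N-t$ neurons. Each application removes $m$ neurons, lowers the size by at least $m/2$, and costs at most $\mu m/4$. Hence at most $2t$ of the original neurons are removed, and Lemma 1 gives

$$E^*+\mu t\le E(\mathcal D)\le E^*+X+\mu t/2.$$

It follows that

$$t\le2X/\mu,\qquad E(\mathcal D)\le E^*+2X.\tag{S7}$$

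**Step 2: few bins are poorly covered.** Choose $\delta\in(0,\alpha)$ so small that $\frac12(\inf\omega)(\psi(\delta)-\psi(\alpha))\ge A+1$. Call a bin *weak* if, in the code $\mathcal D$, we have $Y\le\delta$ on at least half of it. Let $V$ be the number of weak bins.

Patching all of them lowers $E$ by at least $(A+1)V$ and leaves at most $N+V$ neurons. Lemma 3 and (S7) give $E^*-AV\le E^*+2X-(A+1)V$. Thus

$$V\le2X.\tag{S8}$$

**Step 3: every other bin is near a neuron of width comparable to $h$.** We choose three constants in turn.

First, by (S6), choose $L_0\ge1$ so that neurons wider than $L_0h$ contribute at most $\delta/3$ everywhere. Since $\mathcal D$ is thin, each bin contains the centres of at most $m_0=m(2+\log_2L_0)$ of the remaining neurons.

Second, fix a bin $I$. By the bound $3/x^2$ in (S1), the remaining neurons centred farther than $Rh$ from $I$ contribute at most $Cm_0/R$ on $I$. Choose the integer $R$ so that this is at most $\delta/3$.

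Third, consider the neurons of width less than $h/L_1$ centred within $Rh$ of $I$, where $L_1\ge1$. There are at most $m_0(2R+3)$ of them. By (S3), their total contribution $Z$ satisfies

$$h^{-1}\int Z^{1/4}\le Cm_0(2R+3)L_1^{-1/2}.$$

By Markov's inequality, we can choose $L_1$ so that $Z\le\delta/3$ on at least half of $I$. None of the three constants depends on $I$.

Call a neuron an *anchor* if its width lies in $[h/L_1,L_0h]$. If no anchor is centred within $Rh$ of $I$, the three estimates account for all neurons, and $I$ is weak. So every bin that is not weak has an anchor within $Rh$.

**Step 4: anchors give a pointwise lower bound.** Call a bin *good* if the bin $R+2$ places ahead of it is not weak. Exactly $V$ bins are not good. By Step 3, each point of a good bin lies at a distance between $h$ and $(2R+3)h$ from the centre of an anchor. The offset thus keeps the point away from the anchor's peak. By (S2), the anchors alone contribute at least a constant $\eta>0$ throughout every good bin.

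**Step 5: neurons of other widths are cheap to remove.** Let $L\ge\max(L_0,L_1,8)$ be a power of two. Let $k$ be the number of neurons of $\mathcal D$ with width outside $[h/L,Lh]$. Remove them all, and patch the $V$ bins that are not good.

No anchor is removed, so $\tilde Y\ge\min(\eta,\alpha)$ everywhere. By (S4) and (S3), $E$ rises by at most $CkL^{-1/2}$, where $C$ does not depend on $L$. Fix $L$ so that $CL^{-1/2}\le\mu/2$.

The new code has at most $N-k+V$ neurons. If $k>V$, Lemma 1 and (S7) yield

$$\mu(k-V)\le2X+\mu k/2.$$

In all cases, therefore, $k\le2V+4X/\mu$. The original code $\mathcal C$ has at most $k+2t$ widths outside $[h/L,Lh]$. By (S7) and (S8), this number is at most $CX$. ∎

For $X=0$ the proof gives $t=V=k=0$. We record what this means.

**Corollary.** *In a Fisher-optimal code, all widths lie in $[h/L,Lh]$, each bin contains at most $C$ centres, and every stimulus lies within $(R+1)h$ of a centre.*

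### Errors of optimal and nearly optimal codes

**Proof of Theorem 2(i).** By the Corollary and (S1), $\sum_ig_{w_i}(\theta-\phi_i)^2\le C$ for every $\theta$. Hence $H\le C$ for all pairs of stimuli.

For the other direction, take a neuron centred within $(R+1)h$ of $\theta$. By (S2), its value of $g$ at $\theta$ is at least a constant $c_0>0$. By (S1), its value at $\theta'$ is at most $c_0/2$ once $|\theta-\theta'|\ge C/N$. Thus

$$H\ge c\qquad\text{whenever }|\theta-\theta'|\ge C/N.\tag{S9}$$

Both claims now follow from eq. (8). ∎

**Proof of Theorem 2(ii) and of eq. (5).** By (S1) and the Cauchy–Schwarz inequality,

$$\int\big(g_w(x+\Delta)-g_w(x)\big)^2dx\le\min\Big(4\!\int g_w^2,\ \Delta^2\!\int G_w\Big)\le C\min(w,\Delta^2/w).\tag{S10}$$

The right side is at most $C\Delta$ for every width. By Theorem 1, it is at most $C/N$ for all but $C\varepsilon N$ neurons. For pairs $(\theta,\theta+\Delta)$ we therefore have $\langle H\rangle\le C(1+\varepsilon N\Delta)$. Eq. (8) and Jensen's inequality give eq. (3).

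If $T\le T_0$, eq. (3) is bounded below by a positive constant for $\Delta\le1/(1+\tau\varepsilon N)$. This proves the bound on the IMDE in eq. (5). The bound on the MMSE follows from eq. (9). ∎

### Codes that attain the bounds

**Freeing neurons.** Start from a Fisher-optimal code, with $L$ as in the Corollary. Within each dyadic arc of length $Lh$, group the neurons centred there into triples. There are at most $N/4$ such arcs, and each leaves at most two neurons over. We thus obtain at least $N/6$ disjoint triples.

Merge $K=\lfloor c_1\varepsilon N\rfloor$ of them, where $0<c_1\le1/6$. This raises $E$ by at most $A_LK$ and frees $K$ places. If the constant $c_1$ is small enough, (S5) shows that the code is $\varepsilon$-optimal *however these places are filled*.

Every stimulus still lies within $(R+1+L)h$ of the centre of a neuron with width in $[h/L,2Lh]$. The argument for (S9) therefore applies to the $N-K$ neurons already present.

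**Layers.** For $j\ge3$, a *layer of level $j$ and multiplicity $\nu$* has a group of $\nu$ neurons of width $\ell_j$ at the midpoint of each dyadic arc of length $\ell_j$. It uses $2^j\nu$ neurons, all with the same baseline and gain. By (S1) and (S2), at stimulus $\theta$,

$$\begin{aligned}&g\ge e^{-1/8}&&\text{for the group whose arc contains }\theta,\\&g\le e^{-1}&&\text{for every group at distance at least }2\ell_j\text{ from }\theta.\end{aligned}\tag{S11}$$

**Proof of Theorem 2(iii).** Choose $j$ with $\Delta/8<\ell_j\le\Delta/4$. Add a layer of level $j$ and multiplicity $\nu=\lfloor K/2^{j+1}\rfloor$. It uses at most $K/2$ places, and $1+\nu\ge K\Delta/(32\pi)$. If $|\theta-\theta'|\ge\Delta$, then (S9) and (S11) give

$$H\ge c(1+\nu)\ge c'(1+\varepsilon N\Delta).$$

Filling the remaining places cannot lower $H$. Eq. (8) now gives eq. (4). ∎

**Proof of the upper bounds in Theorem 3.** Put $\tau_0=1+T_0$. If $\tau K<64(1+\tau_0)$, then $\tau\varepsilon N$ is bounded, and the claims follow from $\mathrm{MMSE}\le\pi^2$ and eq. (9). Otherwise, let $q\ge3$ be the largest integer with $8(1+\tau_0)2^q\le\tau K$. Then $\ell_q\le C/(1+\tau\varepsilon N)$.

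For $j=3,\dots,q$, add a layer of level $j$ and multiplicity $\nu_j=\lceil2^{(q-j)/2}/\tau\rceil$. These layers fit into the unused places, since

$$\sum_{j=3}^q2^j\nu_j\le\frac{1+\tau_0}{\tau}\,2^q\sum_{i\ge0}2^{-i/2}\le\frac K2.$$

Fill any places still left arbitrarily.

Define the *score* of a group as the sum of its responses in the Poisson model, and the sum of its squared responses in the Gaussian model. In both models the score is the sufficient statistic of an exponential family whose natural parameter increases with the rate.

Consider two groups of layer $j$, one of each kind in (S11). The distant group scores at least as high as the other exactly when exchanging their rates does not lower the likelihood. Apply Markov's inequality to the square root of this likelihood ratio. The probability of the event is then at most $e^{-D_B}$, where $D_B$ is taken between the true and the exchanged distribution. By the single-neuron formulas for $D_B$, it is at most

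$$e^{-c\tau\nu_j}\le\exp\big(-c\,2^{(q-j)/2}\big).\tag{S12}$$

We decode from coarse to fine. Set $\hat\theta_2=0$. For $j=3,\dots,q$, the *candidates* are the groups of layer $j$ within $5\ell_j$ of $\hat\theta_{j-1}$. There are between 1 and 11 of them. Let $\hat\theta_j$ be the centre of a candidate with the highest score, and output $\hat\theta_q$.

Say that level $j$ *fails* if $|\hat\theta_j-\theta|>2\ell_j$. Level 2 never fails, because $2\ell_2=\pi$. If level $j-1$ does not fail, then $|\hat\theta_{j-1}-\theta|\le4\ell_j$, so the group whose arc contains $\theta$ is a candidate at level $j$. The layers are independent given $\theta$. By (S12), the first failure therefore occurs at level $j$ with probability at most $11\exp(-c\,2^{(q-j)/2})$.

In that event, the final error is at most $4\ell_j+\sum_{i\ge j}5\ell_i=14\ell_j$. If no level fails, it is at most $2\ell_q$. For every $\theta$, the mean squared error is thus at most

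$$4\ell_q^2+C\ell_q^2\sum_{i\ge0}4^i\exp(-c\,2^{i/2})\le C\ell_q^2\le\frac{C}{(1+\tau\varepsilon N)^2}.$$

This bounds the MMSE, and eq. (9) bounds the IMDE. ∎

### Homogeneous populations

We finally prove Theorem 4. We first show that the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le C\tau H.\tag{S13}$$

For Poisson noise, each neuron contributes $T(f\log(f/\tilde f)-f+\tilde f)\le CT(f-\tilde f)^2$, which suffices.

For Gaussian noise with correlation matrix $\Gamma$, put

$$z_i=\sqrt T\,\frac{f_i(\theta)-f_i(\theta')}{\sqrt{f_i(\theta')}},\qquad d_i=\sqrt{\frac{f_i(\theta)}{f_i(\theta')}}-1,\qquad D=\mathrm{diag}(d_i).$$

The formula for the divergence between two Gaussians becomes

$$2\,\mathrm{KL}=z^{\mathsf T}\Gamma^{-1}z+\mathrm{Tr}(\Gamma^{-1}D\Gamma D)+2\sum_i\big(d_i-\log(1+d_i)\big).$$

The first term is at most $\gamma^{-1}\sum z_i^2$. The matrix $D\Gamma D$ is positive semidefinite with trace $\sum d_i^2$, so the second term is at most $\gamma^{-1}\sum d_i^2$. The third is at most $C\sum d_i^2$, because the rates lie in a compact subset of $(0,\infty)$. This proves (S13).

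Jensen's inequality gives $2D_B\le\mathrm{KL}$, so the lower bound in eq. (8) remains valid. Even spacing and (S1) give $H\le C(1+Nw)$. For all pairs of stimuli, therefore,

$$\mathrm{MDE}(\theta,\theta')\ge\tfrac14e^{-C\tau(1+Nw)}.\tag{S14}$$

**Part (i).** Since $J(\theta)=\lim_{\Delta\to0}2\,\mathrm{KL}(P_\theta\|P_{\theta+\Delta})/\Delta^2$, (S13) implies $J\le C\tau\sum_iG_w(\theta-\phi_i)$. The power mean inequality and (S1) then give

$$F\ge\frac1{\langle\omega J\rangle}\ge\frac{cw}{\tau N}.$$

For the particular width $2\pi/N$, each stimulus lies between one and two widths from some centre. A population has at least as much Fisher information as any one of its neurons, so (S2) gives $J\ge c\tau N^2$. Hence the infimum of $F$ over widths is at most $C/(\tau N^2)$. A width within a factor $Q$ of this infimum must satisfy $w\le CQ/N$, and (S14) completes the proof of (i).

**Part (ii).** Fix $T$. If $Nw\le c_2\log N$ for a sufficiently small constant $c_2>0$, then (S14) gives $\mathrm{IMDE}\ge cN^{-1/2}$, which is more than required.

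Otherwise, (S10) gives $\langle H\rangle\le CN\Delta^2/w\le C$ for all $\Delta\le\sqrt{w/N}$. By Jensen's inequality, $\overline{\mathrm{MDE}}(\Delta)\ge c$ on this range. Thus

$$\mathrm{IMDE}\ge c\sqrt{w/N}\ge c'\sqrt{\log N}/N.$$

In both cases, eq. (9) gives the bound on the MMSE. ∎
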